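# Finding low-degree subgraphs with one counting argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Klein, Krishnan, Raghavachari and Ravi gave quasipolynomial-time algorithms for finding subgraphs of degree at most $(1+\epsilon)\Delta^*+O(\log_{1+\epsilon}n)$, where $\Delta^*$ is the optimum. They treated three connectivity requirements: a 0/1 proper function, two-edge-connectivity, and a directed spanning tree. We give a short common proof of the three results. On feasible instances, with the proper function given by an oracle, one edge-deletion algorithm runs in polynomial time and returns degree at most $\Delta^*+9$, $\Delta^*+13$ and $\Delta^*+2$, respectively.

Additive constants are already known from iterative relaxation, and the known undirected ones are smaller. The contribution here is the analysis, a direct count that groups tight cuts by the degree-constrained nodes they contain.

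## 1 Introduction

The maximum degree of a network determines how much load a single site must carry. It is therefore natural to ask for a subgraph that meets given connectivity requirements with the smallest possible maximum degree. Klein, Krishnan, Raghavachari and Ravi [12] studied this question for three kinds of subgraph.

- A subgraph crossing every cut selected by a 0/1 proper function.
- A two-edge-connected spanning subgraph.
- A spanning tree directed towards a given root, where degree means indegree.

Their main theorem says that in each case, for every $\epsilon>0$, a solution of degree at most $(1+\epsilon)\Delta^*+O(\log_{1+\epsilon}n)$ can be found in time $n^{O(\log_{1+\epsilon}n)}$. Here $\Delta^*$ is the optimal degree and $n\ge2$ is the number of nodes. Throughout, instances are feasible and proper functions are given by an evaluation oracle.

We obtain degree at most $\lceil\Delta_{LP}\rceil+c$ in deterministic polynomial time. Here $\Delta_{LP}\le\Delta^*$ is the value of the natural linear relaxation, and $c=9,13,2$ for the three problems (Theorems 3.7, 4.1 and 5.2). This implies the theorem of [12] for every $\epsilon$. If $\epsilon<13$, then $c=O(\log_{1+\epsilon}n)$. If $\epsilon\ge13$, then $c\le\epsilon\Delta^*$, unless $\Delta^*=0$ and the empty graph is a solution.

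The proof in [12] designs a local improvement and a lower-bound certificate for each problem. The later proofs of additive bounds in undirected graphs pass tokens inductively through a laminar family, with a case analysis of its sets. Our count consists of two short claims and needs neither device. The only results used without proof are standard facts about linear programming and minimum cuts.

Section 2 discusses earlier work and the origin of each ingredient. Section 3 gives the algorithm and its analysis for proper functions. Sections 4 and 5 deduce the two-edge-connected and directed results.

## 2 Previous Work

**Local search.** Fürer and Raghavachari [5] find spanning trees and Steiner trees of degree at most $\Delta^*+1$. The algorithms of [12] extend their local-search approach to the three problems above.

**Iterative relaxation in undirected graphs.** Jain [11] introduced iterative rounding, based on a laminar description of extreme points. Lau, Naor, Salavatipour and Singh [13] and Singh and Lau [16] added the step of discarding degree constraints. For requirements at most $r$, Lau and Singh [14] obtained additive degree error $6r+3$, and error $3$ when $r=1$. Lau and Zhou [15] simplified their algorithm and obtained error $3r$. Both papers also approximate edge costs within a factor of two, which we do not attempt.

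**Iterative relaxation in directed graphs.** Bansal, Khandekar and Nagarajan [2] obtained $\Delta^*+2$ for directed spanning trees. Section 5 recovers their bound.

**The ingredients of the present proof.** The algorithm is iterative relaxation in essentially the form used in [2]. Fukunaga, Nutov and Ravi [4] also use the fact that, without costs, one may accept every edge that has no constrained end. Lemma 3.1 and its use for separation come from [6]. The inequality for proper functions in Lemma 3.2 is from [7], and Lemma 3.3 is Jain's uncrossing argument. We include their proofs.

Claim 3.5 is the fractional charging of [2]. Sorting sets by the constrained nodes they contain has a precedent in [14]. That an integral constraint must involve two fractional variables is a standard observation; see, for example, [1]. The step we have not found in earlier work is Claim 3.6, which counts whole chains of cuts at once and so replaces the inductive token arguments.

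## 3 The Minimum-degree Problem for Proper Functions

### 3.1 Formulation

Let $G=(V,E)$ be an undirected graph without loops. Write $\Gamma(S)$ for the set of edges with exactly one end in $S$, and $x(D)=\sum_{e\in D}x_e$. Following [8, 6], a function $f:2^V\to\{0,1,\dots,r\}$ is *proper* if

- $f(\emptyset)=0$;
- $f(S)=f(V-S)$ for all $S$; and
- $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A$ and $B$.

An *$f$-join* is an edge set containing at least $f(S)$ edges of each cut $\Gamma(S)$. The case $r=1$ is the first problem of [12], and allowing $r=2$ will cover the second.

Let $\Delta^*$ be the least maximum degree of an $f$-join. The linear relaxation is

$$\Delta_{LP}=\min\{d:\ x\in[0,1]^E,\ \ x(\Gamma(S))\ge f(S)\ \ \forall S,\ \ x(\Gamma(\{v\}))\le d\ \ \forall v\}.$$

Put $b=\lceil\Delta_{LP}\rceil$, so that $b\le\Delta^*$. For $H\subseteq E$ and $X\subseteq V$, let $P(H,X)$ be the set of $x\in[0,1]^E$ satisfying

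- (a) $x(\Gamma(S))\ge f(S)$ for all $S\subseteq V$;
- (b) $x(\Gamma(\{v\}))\le b$ for all $v\in X$;
- (c) $x_e=0$ for $e\notin H$, and $x_e=1$ for each $e\in H$ with no end in $X$.

### 3.2 Preliminaries: separation and uncrossing

The material in this subsection is standard. The *sides* of an edge of a tree are the node sets of the two components left by deleting it.

**Lemma 3.1** *Let $T$ be any tree with node set $V$, and let $f(S)>0$. Some edge of $T$ with exactly one end in $S$ has a side $U$ with $f(U)\ge f(S)$.*

**Proof:** Some component $K$ of $T[S]$ has $f(K)\ge f(S)$. Since $f(V-K)=f(K)$, some component $U$ of $T-K$ has $f(U)\ge f(K)$. The tree edge joining $K$ to $U$ is the one required. □

Given $x\ge0$, one can compute in polynomial time a tree on $V$ such that the sides of each tree edge $uv$ form a minimum $u$–$v$ cut for the capacities $x$ [9]. If $S$ violates (a), then Lemma 3.1 gives a side $U$ in this tree with $x(\Gamma(U))\le x(\Gamma(S))<f(S)\le f(U)$. So (a) can be checked by examining $n-1$ cuts.

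For a linear program whose individual constraints have polynomial encoding length, polynomial-time separation yields optimal primal and dual solutions in polynomial time. It also yields an extreme point when the feasible region is a nonempty polytope [10, Chapter 6]. We can therefore compute $b$, and an extreme point of any nonempty $P(H,X)$.

Now fix $x\in P(H,X)$, and let $F=\{e:0<x_e<1\}$. The *row* of a set $S$ is the indicator vector $a_S\in\{0,1\}^F$ of $\Gamma(S)\cap F$. Call $S$ *tight* if $x(\Gamma(S))=f(S)$. Since all edges outside $F$ have integral values,

$$a_S\cdot x=x(\Gamma(S)\cap F)\ \text{ is an integer in }[0,r]\text{ for every tight }S. \tag{1}$$

Two sets *overlap* if they intersect and neither contains the other. A family is *laminar* if no two of its members overlap.

**Lemma 3.2** *If $A$ and $B$ are overlapping tight sets, then one of the pairs $\{A\cap B,A\cup B\}$ and $\{A-B,B-A\}$ consists of tight sets $A',B'$ with $a_A+a_B=a_{A'}+a_{B'}$.*

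**Proof:** Arrange the four *quadrants* $A\cap B$, $A-B$, $V-(A\cup B)$, $B-A$ in a cycle. Let $Q$ be a quadrant minimizing $f$, and let $Q',Q''$ be its neighbors. Up to complementation, $Q\cup Q'$ and $Q\cup Q''$ are $A$ and $B$ in some order. Hence $f(A)+f(B)\le f(Q')+f(Q'')$. By symmetry of $f$, the right side is $f(A')+f(B')$ for one of the two pairs.

Each edge lies in at least as many of $\Gamma(A),\Gamma(B)$ as of $\Gamma(A'),\Gamma(B')$. Thus

$$f(A)+f(B)=x(\Gamma(A))+x(\Gamma(B))\ge x(\Gamma(A'))+x(\Gamma(B'))\ge f(A')+f(B')\ge f(A)+f(B).$$

Equality holds throughout. So $A'$ and $B'$ are tight, and each edge with $x_e>0$ is counted equally often by the two pairs. □

**Lemma 3.3** *Some laminar family $\mathcal L$ of tight sets has rows that form a basis for the span of the rows of all tight sets.*

**Proof:** Take a maximal laminar family $\mathcal L$ of tight sets with independent rows. Suppose some tight $A$ has its row outside their span, and choose such an $A$ overlapping the fewest members of $\mathcal L$. By maximality, $A$ overlaps some $B\in\mathcal L$. One of the sets $A',B'$ of Lemma 3.2, say $A'$, also has its row outside the span.

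A set that overlaps neither $A$ nor $B$ either contains $A\cup B$ or lies in one quadrant, so it does not overlap $A'$. Hence every member of $\mathcal L$ that overlaps $A'$ also overlaps $A$. But $B$ overlaps $A$ and not $A'$, contradicting the choice of $A$. □

### 3.3 The algorithm and its analysis

#### 3.3.1 The algorithm

The set $H$ holds the surviving edges, and $X$ holds the nodes whose degrees are still constrained.

1. Set $H:=E$ and $X:=V$.
2. While $X\ne\emptyset$:
   - find an extreme point $x$ of $P(H,X)$;
   - delete from $H$ all edges with $x_e=0$;
   - remove from $X$ a node whose degree in $H$ is least among the nodes of $X$.
3. Return $H$.

#### 3.3.2 Termination

Initially $P(H,X)$ is nonempty by the choice of $b$. After an iteration, take $x$ and raise to $1$ every surviving edge that no longer has an end in $X$. This preserves (a) and does not affect (b), so the new polytope is nonempty too.

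The algorithm therefore stops after $n$ iterations, each taking polynomial time. At the end the only possible point of $P(H,\emptyset)$ is the indicator vector of $H$, so $H$ is an $f$-join.

#### 3.3.3 Performance guarantee

Since $H$ only shrinks, it suffices to bound the degree of each node at the moment it leaves $X$.

**Lemma 3.4** *If $X\neq\emptyset$ and $x$ is an extreme point of $P(H,X)$, then some node of $X$ is incident to at most $b+4r+5$ edges with $x_e>0$.*

**Proof:** By (c), each edge of $F$ has an end in $X$. Choose one such end as its *head*, and call the other end its *tail*. Let $F'$ consist of the edges of $F$ whose tails lie outside $X$, and put

$$\sigma=\sum_{e\in F'}(1-x_e).$$

Take $\mathcal L$ from Lemma 3.3. Its rows and the $|X|$ rows of (b), restricted to $F$, span $\mathbb R^F$. Otherwise we could move $x$ slightly in both directions along a vector orthogonal to them all. Hence

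$$|F|\le|\mathcal L|+|X|. \tag{2}$$

Let $\mathcal L_0$ consist of the members of $\mathcal L$ disjoint from $X$, and let $\mathcal L_1$ consist of the rest. The *region* of $S\in\mathcal L_i$ is what remains of $S$ after removing all members of $\mathcal L_i$ properly contained in it. Within each $\mathcal L_i$, the regions are pairwise disjoint.

**Claim 3.5** $|\mathcal L_0|\le x(F')$.

*Proof.* A set $S\in\mathcal L_0$ contains no head, so $a_S$ indicates the edges of $F$ with tail in $S$. Subtract from $a_S$ the rows of the maximal members of $\mathcal L_0$ properly contained in $S$. The result indicates the edges with tail in the region of $S$. This edge set is nonempty by independence and has integral $x$-value by (1), so its value is at least $1$. These edge sets are disjoint subsets of $F'$. □

Group the members of $\mathcal L_1$ by their intersection with $X$. Members of one group intersect, so each group is a *chain* under inclusion. The distinct intersections form a laminar family of nonempty subsets of $X$. The number $t$ of chains therefore satisfies $t\le2|X|-1$.

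**Claim 3.6** $|\mathcal L_1|\le(r+1)t+\sigma/2$.

*Proof.* Consider the $|\mathcal L_1|-t$ sets $S$ that have a predecessor $S^-$ in their chain. Let $D(S)$ be the support of $a_S-a_{S^-}$. This vector is nonzero, its nonzero entries are $\pm1$, and its product with $x$ is an integer by (1). A single fractional edge cannot give an integer, so $|D(S)|\ge2$.

Every edge of $D(S)$ has an end in $S-S^-$. That end is its tail, because $S-S^-$ is disjoint from $X$. Moreover, $S-S^-$ is the region of $S$: a member of $\mathcal L_1$ properly inside $S$ must meet $S^-$, and cannot lie strictly between $S^-$ and $S$. Thus the sets $D(S)$ are disjoint subsets of $F'$. Let $Y$ be their union.

Suppose the chain of $S$ runs from $S_{\min}$ to $S_{\max}$. An edge of $D(S)$ has its tail in $S_{\max}-S_{\min}$. Its head is in $X$, and so lies either inside $S_{\min}$ or outside $S_{\max}$. The edge therefore belongs to $\Gamma(S_{\min})$ or $\Gamma(S_{\max})$. By (1), each chain contributes at most $2r$ to $x(Y)$. Consequently

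$$2(|\mathcal L_1|-t)\le|Y|\le\sigma+x(Y)\le\sigma+2rt.\qquad\square$$

We now finish the proof of the lemma. By (2) and Claim 3.5,

$$\sigma+|F-F'|=|F|-x(F')\le|X|+|\mathcal L_1|. \tag{3}$$

Substituting Claim 3.6 and doubling gives

$$\sigma+2|F-F'|\le2|X|+2(r+1)t<(4r+6)|X|.$$

Rounding every edge of $F$ up to $1$ increases the sum of the degrees in $X$ by at most the left side. By (b), the average degree in $X$ after rounding is less than $b+4r+6$. Degrees and $b$ are integers, so the lemma follows. □

Together with Section 3.3.2, this proves the following.

**Theorem 3.7** *Let $f:2^V\to\{0,\dots,r\}$ be a proper function, given by an oracle, for which $G$ has an $f$-join. An $f$-join of degree at most $\lceil\Delta_{LP}\rceil+4r+5\le\Delta^*+4r+5$ can be found in polynomial time.*

For $r=1$ the bound is $\Delta^*+9$. In that case we may return a spanning forest of $H$, since it crosses the same cuts.

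### 3.4 An approximate min-max relation

Theorems 3.10 and 3.11 of [12] also relate $\Delta^*$ to a generalization of toughness. This relation is not needed for the algorithms, but it too has a short proof.

Let $G$ be connected and let $f$ be a 0/1 proper function. For nonempty $X\subseteq V$, let $w(X)$ be the number of components $C$ of $G-X$ with $f(C)=1$, divided by $|X|$. In particular, $w(V)=0$. The *$f$-weakness* $w^*$ is the maximum of $w(X)$ over nonempty $X\ne V$.

**Theorem 3.8** *Under these assumptions, $w^*\le\Delta_{LP}\le w^*+2$, and hence $w^*\le\Delta^*<w^*+12$. A nonempty set $X\ne V$ with $w(X)\ge w^*-2$ can be found in polynomial time.*

**Proof:** In a fractional solution, each component counted by $w(X)$ sends value at least $1$ to $X$. Hence $w^*\le\Delta_{LP}$.

Compute optimal dual multipliers $y_v\ge0$ for the degree constraints of the relaxation. They sum to $1$, and every $f$-join $J$ satisfies $\sum_v y_v\deg_J(v)\ge\Delta_{LP}$. Number the nodes so that $y_1\ge\dots\ge y_n$. Put $y_{n+1}=0$ and $X_j=\{1,\dots,j\}$.

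Build a spanning tree $T$ by inserting the nodes in the order $n,\dots,1$, joining each by one edge of $G$ to every adjacent component built so far. Then $T-X_j$ and $G-X_j$ have the same components for every $j$. Let $J$ consist of the edges of $T$ whose sides have $f$-value $1$. By Lemma 3.1, $J$ is an $f$-join.

Fix $j$ and contract each component of $T-X_j$. If a contracted component $C$ is a leaf, its edge is in $J$ exactly when $f(C)=1$. Delete all contracted leaves. In the remaining tree every contracted node has degree at least two, so the degrees in $X_j$ sum to at most $2j-2$. Thus $\sum_{v\in X_j}\deg_J(v)\le j\,(w(X_j)+2)$, and

$$\Delta_{LP}\le\sum_{j=1}^n(y_j-y_{j+1})\sum_{v\in X_j}\deg_J(v)\le\sum_{j=1}^n j(y_j-y_{j+1})\,(w(X_j)+2).$$

The coefficients $j(y_j-y_{j+1})$ are nonnegative and sum to $1$. So the best of $X_1,\dots,X_{n-1}$ has $w(X_j)\ge\Delta_{LP}-2\ge w^*-2$. The bound on $\Delta^*$ follows from Theorem 3.7. □

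## 4 Minimum-Degree Two-Edge-Connected Subgraphs

**Theorem 4.1** *Given a two-edge-connected graph, one can find in polynomial time a two-edge-connected spanning subgraph of degree at most $\lceil\Delta_{LP}\rceil+13\le\Delta^*+13$.*

**Proof:** Put $f(\emptyset)=f(V)=0$, and $f(S)=2$ for all other $S$. This function is proper, and its $f$-joins are exactly the edge sets of two-edge-connected spanning subgraphs. Apply Theorem 3.7 with $r=2$. □

## 5 Directed Minimum-Degree Spanning Trees

### 5.1 Definitions and notation

Let $G$ be a directed graph with a root $\rho$ reachable from every node. A *branching* is a spanning tree with all arcs directed towards $\rho$. Its degree is its largest indegree.

Let $\Gamma(S)$ now denote the arcs leaving $S$. We define $\Delta_{LP}$, $b$ and $P(H,X)$ as before, with these changes.

- The cut constraints (a) are $x(\Gamma(S))\ge1$ for nonempty $S\subseteq V-\rho$. Only such sets can be called tight.
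- Degree constraints refer to entering arcs.
- In (c), we require $x_e=1$ for each arc of $H$ whose head is outside $X$.

An arc set satisfies (a) exactly when it contains a branching. Separation takes $n-1$ minimum-cut computations. We run the algorithm of Section 3.3.1, with indegree in place of degree, and return any branching in $H$.

### 5.2 Analysis of the algorithm

Section 3.3.2 applies with "head" in place of "end". The count is easier than before, because each chain has only one member.

**Lemma 5.1** *If $X\ne\emptyset$ and $x$ is an extreme point of the directed polytope $P(H,X)$, then some node of $X$ is entered by at most $b+2$ arcs with $x_e>0$.*

**Proof:** If tight sets $A$ and $B$ overlap, then $A\cap B$ and $A\cup B$ also have requirement $1$. Each arc leaves at least as many of $A,B$ as of $A\cap B,A\cup B$. The displayed inequalities in Lemma 3.2 therefore hold for this pair, which gives Lemmas 3.2 and 3.3.

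Use the notation of Lemma 3.4, with the actual heads and tails of the arcs. Every arc of $F$ has its head in $X$, and (1) holds with $r=1$. The proofs of (2), Claim 3.5 and (3) apply word for word.

Suppose that $S^-\subsetneq S$ belong to one chain. An arc of $F$ leaving $S^-$ has its head in $X-S^-=X-S$, so it also leaves $S$. Hence $a_{S^-}\le a_S$. Both rows are nonzero, so by (1) both have product exactly $1$ with $x$. Since $x$ is positive on $F$, the rows are equal, contradicting independence.

Thus $|\mathcal L_1|=t\le2|X|-1$, and (3) gives

$$\sum_{e\in F}(1-x_e)\le\sigma+|F-F'|<3|X|.$$

Each arc enters only one node. After rounding $F$ up, the average indegree in $X$ is therefore less than $b+3$. □

**Theorem 5.2** *If $\rho$ is reachable from every node, a branching of degree at most $\lceil\Delta_{LP}\rceil+2\le\Delta^*+2$ can be found in polynomial time.*

**Proof:** By Lemma 5.1, each node has indegree at most $b+2$ when it leaves $X$, and no arc is added afterwards. □

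This also gives the explicit bound $(1+\epsilon)\Delta^*+\lceil\log_{1+\epsilon}n\rceil$ of [12, Theorem 5.5]. Either the ceiling is at least $2$, or it equals $1$ and $\epsilon\Delta^*\ge\epsilon\ge n-1\ge1$.

## 6 Conclusions

All three guarantees of [12] follow from one fact about extreme points: if every fractional edge has its head in $X$, then rounding them all up adds only $O(r|X|)$ to the degrees in $X$. For the undirected problems, Lau and Singh [14] show that the dependence on $r$ is unavoidable relative to this relaxation.

Our algorithm solves linear programs, so the proof says nothing about the local optima studied in [12]. It would be interesting to know whether an equally short analysis can handle a combinatorial algorithm, such as those known for spanning trees [5, 3], or reach the constant $3r$ of [15].
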